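\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\title{Fixed-Window Rollout Training Solves the Linear Quadratic Regulator\\ without a Stabilizing Initial Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

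\begin{abstract}
\noindent
The simplest way to train a feedback gain is to roll the closed loop out for $K$ steps, add up the costs and descend the gradient. For the linear quadratic regulator, existing guarantees either start from a stabilizing gain or solve a sequence of modified problems. We prove that neither is needed, for any stabilizable plant. Below, $\kappa$ is polynomial in the dimensions, the conditioning of the data and the optimal cost. For several inputs it also depends polynomially on one explicit controllability constant.

\textbf{(1) Stability from stationarity.}
There is a direction along which the derivative of the logarithm of the $K$-step cost $J_K$ is, up to a bounded term, twice the mean time at which cost is paid. A critical point must therefore pay its cost early. A second direction then forces the closed loop to contract.

\textbf{(2) The landscape.}
Let $K\ge\kappa$. With one input, the polynomial $J_K$ has exactly one critical point in the whole space of gains. With several inputs it has exactly one of norm less than $e^{K/\kappa}$. This point is the global minimizer, is stabilizing, and lies within $\kappa e^{-K/\kappa}$ of the infinite-horizon optimum.

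\textbf{(3) Training from an arbitrary gain.}
Gradient descent on $\log J_K$ with a constant step converges linearly to that point from any $F^{(0)}$, once $K\ge\kappa\log(2+\norm{F^{(0)}})$. The same holds for learning a Kalman gain.

\textbf{(4) Necessity of a polynomial window.}
A scalar plant with optimal cost at most $\omega$ can have a destabilizing, non-global local minimum for windows as long as $\sqrt\omega/3$.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

\subsection{Motivation}

Controllers and filters are routinely trained by differentiating through a finite rollout of a simulator. The resulting objectives can be badly behaved when the closed loop is unstable \cite{metz,suh}, as it often is at the start of training. The standard test case for a theory of such methods is the linear quadratic regulator (LQR).

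Fazel, Ge, Kakade and Mesbahi \cite{fazel} proved that the infinite-horizon LQR cost is gradient dominated, so that policy gradient finds the optimal gain despite nonconvexity. That cost is finite only at stabilizing gains. Their theorem and its refinements \cite{malik,mohammadi,sun,hu} therefore assume that a stabilizing gain is already available.

Two kinds of method avoid this assumption. Discount annealing \cite{lamperski,perdomo,zhao} solves a sequence of damped problems, arranged so that the current gain always stabilizes the current damped plant. Receding-horizon policy gradient \cite{zhangbasar,zhanghu} learns a separate gain for each time step, backward in time. Finite-horizon convergence results such as \cite{hambly} likewise allow one gain per step, which keeps dynamic programming available.

\subsection{The fixed-window problem and why it is difficult}

These results leave out the plain procedure, which uses one time-invariant gain, one window and one objective.

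\begin{quote}
\emph{Does gradient descent on the $K$-step cost of a time-invariant gain reach a stabilizing, nearly optimal controller from a destabilizing start?}
\end{quote}

To our knowledge this question was open. The objective is a polynomial of degree up to $2K$. Its value matrices depend on time while the gain does not, so the gradient does not factor as it does in the proof of gradient dominance. At a destabilizing gain there is no finite infinite-horizon cost to compare with. Complex eigenvalues make the objective oscillate on the scale $1/K$, which suggests that a longer window might create more local minima. Spurious minima do occur for short windows (Section~\ref{sec:scalar}).

Our plan comes from the work of Etienam et al.\ \cite{etienam} on autoregressive reservoir surrogates. They propose that optimality for the training objective should itself bring the spectral radius of the learned dynamics below one. Truncating at $K$ steps then has a geometrically small effect, a logarithmic window suffices, and the two effects reinforce each other. In their setting the contraction is inherited from a dissipative simulator through a residual penalty. Other analyses of truncated backpropagation assume geometric decay at the outset \cite{miller,aicher,schiller}, and \cite{farenga} relates small rollout loss to the learned spectrum in a simplified model. We carry out the plan of \cite{etienam} for plants that may be unstable, and for critical points rather than global minimizers. No theorem of \cite{etienam} is used.

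\subsection{Overview of contributions}

\begin{enumerate}[(i)]
\item \textbf{Rollout growth} (Section~\ref{sec:growth}). We bound the cost just beyond the window by the cost inside it, independently of the size of the gain.

\item \textbf{Spectral stability theory} (Section~\ref{sec:stability}). We construct two search directions. One lowers the cost when it is paid late, and the other when it is paid early.

\item \textbf{Truncation bias and the landscape} (Section~\ref{sec:landscape}). Theorem~\ref{thm:landscape} locates the critical points of the $K$-step cost.

\item \textbf{Convergence of training} (Section~\ref{sec:algorithm}). Theorem~\ref{thm:gd} answers the question above affirmatively for every stabilizable plant.

\item \textbf{A lower bound on the window} (Section~\ref{sec:scalar}). The polynomial threshold cannot be replaced by a logarithmic one.
\end{enumerate}

There are two limitations. With several inputs we do not exclude critical points of exponentially large norm; we show that training does not reach them. Also, our iteration bound is polynomial in $K$ and $\norm{F^{(0)}}$ with an exponent that depends on the plant, whereas annealing is polynomial in the problem data \cite{perdomo}. The gain over that work is that the outer loop is removed and the unmodified objective is shown to be sound.

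% ============================================================
\section{Mathematical Preliminaries}
\label{sec:prelim}
% ============================================================

\subsection{The plant and the rollout cost}

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^d$, $u_t\in\R^m$ and $\E x_0x_0^\top=\Sigma$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. Matrices carry the Frobenius norm and inner product, and $\rho(\cdot)$ is the spectral radius.

\begin{assumption}[Standing assumption]
The pair $(A,B)$ is stabilizable, and $Q$, $R$, $\Sigma$ are positive definite.
\end{assumption}

\begin{definition}[Rollout cost and mean time]
For the feedback $u_t=Fx_t$, set
\begin{gather*}
M=A+BF,\qquad \varrho=\max\{1,\rho(M)\},\qquad Q_F=Q+F^\top RF,\\
\Sigma_t=M^t\Sigma(M^t)^\top,\qquad c_t=\tr(Q_F\Sigma_t),\\
S_k=\sum_{t<k}\Sigma_t,\qquad P_k=\sum_{t<k}(M^t)^\top Q_FM^t,\qquad J_k(F)=\sum_{t<k}c_t .
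\end{gather*}
Sums over time start at $0$. The training objective is $J_K$, and its \emph{mean time} is
\[
\tau(F)=\frac1{J_K(F)}\sum_{t<K}t\,c_t .
\]
The gain is \emph{stabilizing} if $\rho(M)<1$.
\end{definition}

We use the following classical facts \cite{anderson}. The cost $J_\infty$ has a unique minimizer $F_*$, which is stabilizing and does not depend on $\Sigma$. Write $M_*,S_*,P_*,J_*$ for $M,S_\infty,P_\infty,J_\infty$ at $F_*$. For every stabilizing $F$,
\begin{equation}\label{eq:square}
J_\infty(F)-J_*=\tr\bigl((F-F_*)^\top(R+B^\top P_*B)(F-F_*)S_\infty\bigr).
\end{equation}

Let $\delta$ denote differentiation with respect to $F$ in a direction $U\in\R^{m\times d}$. From $\delta(M^t)=\sum_{i+j=t-1}M^iBUM^j$ we obtain
\begin{equation}\label{eq:grad}
\delta J_K=2\tr(U^\top RFS_K)+2\sum_{i=0}^{K-2}\tr\bigl(U^\top B^\top(M^i)^\top Q_FM^{i+1}S_{K-1-i}\bigr).
\end{equation}

\subsection{A controllability constant}

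\begin{definition}[Dilation triple]\label{def:triple}
A \emph{dilation triple} for $(A,B)$ consists of real matrices $X,H,E$ such that
\[
A+XA-AX=BH+E,\qquad XB=0,\qquad EA^jB=0\quad(j\ge0),
\]
and such that $\nu=\norm X+\norm H+\sum_{j\ge0}\norm{EA^j}$ is finite.
\end{definition}

The third condition implies $E(A+BF)^j=EA^j$ for every $F$ and $j$.

\begin{lemma}[Existence]\label{lem:triple}
Every stabilizable pair has a dilation triple.
\end{lemma}

\begin{proof}
Existence is unaffected by changes of state and input coordinates. It is also unaffected by the feedback $A\mapsto A+BF$, under which $H$ becomes $H+F(I-X)$. By the Kalman decomposition we may take
\[
A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},
\]
with $(A_1,B_1)$ controllable and $\rho(A_2)<1$. Use feedback to make the spectra of $A_1$ and $A_2$ disjoint. Solving a Sylvester equation then gives a block triangular change of coordinates that removes $A_{12}$ and leaves $B$ unchanged.

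By Brunovsk\'y's theorem \cite{brunovsky}, after a further feedback the first block has a basis $e_{i,j}$, $0\le j<k_i$, with the following properties. The vectors $e_{i,0}$ span the range of $B_1$, and $A_1e_{i,j}=e_{i,j+1}$, where $e_{i,k_i}=0$. Put $Xe_{i,j}=-je_{i,j}$, and $X=0$ on the second block. Then $XB=0$ and $A+XA-AX=\operatorname{diag}(0,A_2)$. Take $H=0$ and $E=\operatorname{diag}(0,A_2)$.
\end{proof}

\begin{remark}[Examples]
If $B$ is invertible, take $X=E=0$ and $H=B^{-1}A$. For a fully actuated mechanical system with state $(q,v)$ and $q_{t+1}=q_t+hv_t$, one can take $E=0$ and $X(q,v)=(-q,q/h)$.
\end{remark}

\subsection{Constants and elementary bounds}

\begin{definition}[Size of the problem]\label{def:size}
Let $\omega\ge2$ be an upper bound for
\[
d,\quad m,\quad \norm A,\quad\norm B,\quad\norm{Q^{\pm1}},\quad\norm{R^{\pm1}},\quad\norm{\Sigma^{\pm1}},\quad J_* .
\]
If $m\ge2$, we also require $\omega\ge\nu$ for some dilation triple.
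\end{definition}

Throughout, $C$ denotes a quantity $\omega^c$, where $c>0$ is an absolute constant that may change from line to line. The constants $C_0,C_1,\dots$ and $\kappa_1,\kappa$ have the same form. A hypothesis $K\ge C$ means that the statement holds for a suitable constant of this form. None of these constants depends on $F$ or $K$.

Directly from the definitions,
\begin{equation}\label{eq:equiv}
C^{-1}c_t\le\norm{M^t}^2+\norm{FM^t}^2\le Cc_t .
\end{equation}
Since $\rho(M)^t\le\norm{M^t}$ and $\norm M\le C(1+\norm F)$, it follows that
\begin{equation}\label{eq:basic}
C^{-1}\max\{1+\norm F^2,\ \varrho^{2K-2}\}\le J_K(F)\le\bigl(C(1+\norm F)\bigr)^{2K}.
\end{equation}
In particular $J_K$ attains its minimum.

\begin{lemma}[Low cost implies contraction]\label{lem:contract}
If $K\ge C$ and $J_K(F)\le2J_*$, then $\norm F\le C$ and $\norm{M^t}\le Ce^{-t/C}$ for all $t\ge0$. These bounds hold in particular at $F_*$.
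\end{lemma}

\begin{proof}
By \eqref{eq:equiv}, $\norm F^2+\sum_{t<K}\norm{M^t}^2\le N$ for an integer $N\le C$. If $K>4N$, some $s\in\{1,\dots,4N\}$ satisfies $\norm{M^s}\le1/2$. Then $\norm{M^t}\le\sqrt N\,2^{-\lfloor t/s\rfloor}$ for all $t$.
\end{proof}

\subsection{Generating series for one input}
\label{sec:series}

This subsection is used only when $m=1$. For a formal power series $a(w)=\sum_ta_tw^t$, write
\[
\norm a_{[k]}^2=\sum_{t<k}\norm{a_t}^2,\qquad \norm a_{\ell^1}=\sum_t\norm{a_t},\qquad \cD a=\sum_tt\,a_tw^t .
\]
The operator $\cD$ is a derivation. By Young's inequality, both $\norm{ab}_{[k]}$ and $\norm{ba}_{[k]}$ are at most $\norm a_{[k]}\norm b_{\ell^1}$. Set
\[
\Delta=F-F_*,\qquad \cG=(I-wM)^{-1},\qquad \cG_*=(I-wM_*)^{-1},\qquad \xi=\Delta\cG .
\]
The resolvent identity gives
\begin{equation}\label{eq:G}
\cG=\cG_*+w\cG_*B\xi,\qquad F\cG=F_*\cG+\xi .
\end{equation}
Let $z_1,\dots,z_d$ and $\mu_1,\dots,\mu_d$ be the eigenvalues of $M$ and $M_*$, with multiplicity. Multiplying the first identity by $\Delta$ and using the rank-one determinant formula, we get
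\begin{equation}\label{eq:p}
\xi=\frac{\Delta\cG_*}{p},\qquad p=1-w\Delta\cG_*B=\prod_{j=1}^d\frac{1-z_jw}{1-\mu_jw}.
\end{equation}
By Lemma~\ref{lem:contract} we can fix $r=1-1/C$ with $\sum_t\norm{M_*^t}r^{-t}\le C$. Then $|\mu_j|<r$ for all $j$, and
\begin{equation}\label{eq:star}
\norm{\cG_*}_{\ell^1}+\norm{\cD\cG_*}_{\ell^1}\le C,\qquad
\norm{z(zI-M_*)^{-1}}\le C\quad(|z|\ge r).
\end{equation}
Together with \eqref{eq:equiv} and \eqref{eq:G}, this yields
\begin{equation}\label{eq:xi}
C^{-1}J_k\le1+\norm\xi_{[k]}^2\le CJ_k\qquad(k\ge1).
\end{equation}

% ============================================================
\section{Rollout Growth: Quantitative Analysis}
\label{sec:growth}
% ============================================================

\subsection{The cost beyond the window}

\begin{lemma}[Growth of the Gramian]\label{lem:growth}
For all $t\ge0$ and $k\ge1$,
\[
\norm{M^t}\le(2t+1)^{d-1}\varrho^t\max_{j<d}\norm{M^j},\qquad S_k\preceq(2k)^{2d}\varrho^{2k}S_d .
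\]
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_d$ be the eigenvalues of $M$. By Newton interpolation, the remainder of $z^t$ modulo the characteristic polynomial is
\[
\sum_{j<d}a_jz^j=\sum_{j<d}h_{t-j}(z_1,\dots,z_{j+1})\prod_{i=1}^j(z-z_i).
\]
Here $h_s$ is the complete symmetric polynomial of degree $s$, which is zero for $s<0$. We have $|h_{t-j}(z_1,\dots,z_{j+1})|\le\binom tj\varrho^{t-j}$, and the absolute values of the coefficients of the product sum to at most $(2\varrho)^j$. Hence $\sum_j|a_j|\le(2t+1)^{d-1}\varrho^t$.

The $a_j$ are real and $M^t=\sum_{j<d}a_jM^j$, which gives the first bound. By Cauchy--Schwarz, $\Sigma_t\preceq(\sum_ja_j^2)S_d$. Summing over $t<k$ gives the second.
\end{proof}

\begin{proposition}[Overshoot bound]\label{prop:overshoot}
If $K\ge4d$ and $\ell\ge1$, then
\[
J_{K+\ell}-J_K\le\exp\Bigl(\frac{12\,\ell d^2\log K}{K}\Bigr)\,\varrho^{4\ell d}\,\frac{2\tau}{K}\,J_K .
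\]
\end{proposition}

\begin{proof}
\textit{Step 1: The sequence $\log\det S_k$ is concave.}
This is a Gaussian case of the data-processing inequality, and we give the direct argument. Since $S_{k+1}=S_k+\Sigma_k$,
\[
\frac{\det S_{k+1}}{\det S_k}=\det\bigl(I+\Sigma^{1/2}(M^k)^\top S_k^{-1}M^k\Sigma^{1/2}\bigr).
\]
Since also $S_{k+1}=\Sigma+MS_kM^\top$, the matrix $S_{k+1}^{-1/2}MS_k^{1/2}$ has operator norm at most one. Thus $M^\top S_{k+1}^{-1}M\preceq S_k^{-1}$, and the displayed ratio is nonincreasing in $k$.

\textit{Step 2: Extrapolation.}
Let $k=\lfloor K/2\rfloor\ge2d$. By Step~1 and Lemma~\ref{lem:growth},
\[
\log\frac{\det S_{k+\ell}}{\det S_k}\le\frac{\ell}{k-d}\log\frac{\det S_k}{\det S_d}
\le4\ell d\Bigl(\frac{d\log(2k)}k+\log\varrho\Bigr)=:\gamma .
\]
All eigenvalues of $S_k^{-1}S_{k+\ell}$ are at least one, so each is at most their product. Hence $S_{k+\ell}\preceq e^\gamma S_k$.

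\textit{Step 3: Application to the second half of the window.}
With $h=K-k\ge K/2$,
\[
J_{K+\ell}-J_K\le\tr\bigl(Q_FM^hS_{k+\ell}(M^h)^\top\bigr)\le e^\gamma\sum_{h\le t<K}c_t\le e^\gamma\frac{2\tau}KJ_K .
\]
Finally $\log(2k)/k\le3\log K/K$.
\end{proof}

\subsection{Unstable loops pay late}

\begin{proposition}[Late cost]\label{prop:late}
There is a constant $C_0$ such that, for $K\ge4d+2$, the quantity $\Theta(F)=(C_0K(1+\norm F))^{2d}$ has the following properties.
\begin{enumerate}[(a)]
\item $J_K(F)\le\Theta(F)\varrho^{2K}$.
\item If $\varrho^K\ge\Theta(F)^2$, then $\tau\ge K/4$.
\item If $m=1$ and $\varrho^K\ge\Theta(0)^2$, then $\tau\ge K/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h=\lceil K/2\rceil$. If $J_h\le J_K/2$, then $\tau\ge h/2\ge K/4$.

\textit{Parts (a) and (b).}
Lemma~\ref{lem:growth} and the upper bound in \eqref{eq:basic}, applied to $J_d$, give
\[
J_k\le\bigl(CK(1+\norm F)\bigr)^{2d}\varrho^{2k}\qquad(k\le K).
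\]
This proves (a). Now take $k=h$ and divide by $J_K\ge\varrho^{2K-2}/C$. Since $2h-2K+2\le-K/2$, a suitable $C_0$ gives $J_h/J_K\le\frac12\Theta(F)\varrho^{-K/2}$. This proves (b).

\textit{Part (c).}
The hypothesis forces $\varrho>1$, so $\Delta\ne0$, and we may assume $|z_1|=\varrho$. By \eqref{eq:p}, $\xi=(\Delta/p)\cG_*$ and $\Delta/p=\xi(I-wM_*)$. Hence $\norm\xi_{[k]}$ and $\norm\Delta\,\norm{1/p}_{[k]}$ agree up to a factor $C$, for every $k$.

The coefficient of $w^t$ in $\prod_j(1-z_jw)^{-1}$ has modulus at most $(t+1)^{d-1}\varrho^t$. Therefore $\norm{1/p}_{[h]}\le(2K)^d\varrho^h$. In the other direction,
\[
\varrho^{K-1}\le\Bigl\lVert\frac1{1-z_1w}\Bigr\rVert_{[K]}
\le\norm{1/p}_{[K]}\Bigl\lVert\frac p{1-z_1w}\Bigr\rVert_{\ell^1}
\le\norm{1/p}_{[K]}\frac{(2\varrho)^{d-1}}{(1-r)^d}.
\]
The factor $\norm\Delta$ cancels in the ratio, and \eqref{eq:xi} and \eqref{eq:basic} give
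\[
\frac{J_h}{J_K}\le C\varrho^{2-2K}+(CK)^{2d}\varrho^{2h+2d-2K}\le\tfrac12\Theta(0)\varrho^{-K/2},
\]
after enlarging $C_0$.
\end{proof}

% ============================================================
\section{Stationarity: Spectral Stability Theory}
\label{sec:stability}
% ============================================================

\subsection{The dilation direction}

Discount annealing replaces the closed loop $M$ by $sM$ by altering the plant. The next theorem shows that a change of gain has the same first-order effect on the cost, up to an error that does not grow with the window.

\begin{theorem}[Dilation estimate]\label{thm:dilation}
There is a constant $C_1$ such that for every $F$ there is a direction $U$ with $\norm U\le C(1+\norm F)$ and
\[
|\delta J_K-2\tau J_K|\le C_1J_K\qquad\text{for all }K\ge1 .
\]
Consequently,
\begin{equation}\label{eq:dilgrad}
\tau\ge C_1\quad\Longrightarrow\quad\norm{\nabla\log J_K(F)}\ge\frac{\tau}{C(1+\norm F)} .
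\end{equation}
\end{theorem}

\begin{proof}
Each $c_t$ is the same fixed quadratic form evaluated at $(M^t,FM^t)$. By Cauchy--Schwarz it suffices to find $U$ such that
\begin{equation}\label{eq:remainder}
\sum_{t<K}\Bigl(\norm{\delta(M^t)-tM^t}^2+\norm{\delta(FM^t)-tFM^t}^2\Bigr)\le CJ_K .
\end{equation}

\textit{Case 1: $m\ge2$.}
Take the dilation triple of Definition~\ref{def:size} and put $U=H+F(I-X)$. Then $BU=M+XM-MX-E$. In the formula for $\delta(M^t)$ the commutator terms telescope, and $EM^j=EA^j$. Thus
\begin{align*}
\delta(M^t)-tM^t&=XM^t-M^tX-\sum_{i+j=t-1}M^iEA^j,\\
\delta(FM^t)-tFM^t&=HM^t+FM^t-FM^tX-\sum_{i+j=t-1}FM^iEA^j .
\end{align*}
In the second line, the term $-FXM^t$ from $UM^t$ has cancelled the term $FXM^t$ from $F\delta(M^t)$. So $F$ occurs only in products $FM^i$, which the cost controls. Now \eqref{eq:remainder} follows from \eqref{eq:equiv} and Young's inequality.

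\textit{Case 2: $m=1$.}
Here the constants must not depend on $\nu$. We move only the slow eigenvalues, as in partial pole assignment \cite{saad}. In the notation of Section~\ref{sec:series}, put
\[
\Gamma=\sum_{|z_j|\ge r}z_j(z_jI-M_*)^{-1},\qquad U=\Delta\Gamma .
\]
The matrix $\Gamma$ is real, commutes with $M_*$, and has norm at most $C$ by \eqref{eq:star}.

If $|z_j|\ge r$, then $z_j$ is an eigenvalue of $M$ and not of $M_*$. Hence $\Delta(z_jI-M_*)^{-1}B=1$. Combine this with the identity
\[
(z_jI-M_*)^{-1}\cG_*=\frac{(z_jI-M_*)^{-1}-w\cG_*}{1-z_jw}
\]
to obtain
\[
\delta p=-w\Delta\Gamma\cG_*B=-p\sum_{|z_j|\ge r}\frac{z_jw}{1-z_jw}.
\]
Comparing with the logarithmic derivative of the product in \eqref{eq:p}, we find
\[
\frac{\delta p-\cD p}{p}=\sum_{|z_j|<r}\frac{z_jw}{1-z_jw}-\sum_{j=1}^d\frac{\mu_jw}{1-\mu_jw}=:\varphi,
\qquad\norm\varphi_{\ell^1}\le\frac{2d}{1-r}\le C .
\]
Since $\cD\cG_*=\cG_*\,wM_*\cG_*$, differentiating \eqref{eq:p} and \eqref{eq:G} gives
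\begin{align*}
(\delta-\cD)\xi&=\xi\,(\Gamma-wM_*\cG_*-\varphi I),\\
(\delta-\cD)\cG&=w\cG_*B\,(\delta-\cD)\xi-\cD\cG_*-\cD(w\cG_*)B\xi,\\
(\delta-\cD)(F\cG)&=F_*(\delta-\cD)\cG+(\delta-\cD)\xi .
\end{align*}
By \eqref{eq:star} and \eqref{eq:xi}, each right side has $\norm\cdot_{[K]}$ norm at most $C\sqrt{J_K}$. This is \eqref{eq:remainder}.

In both cases, $\tau\ge C_1$ gives $\delta J_K\ge\tau J_K$, which proves \eqref{eq:dilgrad}.
\end{proof}

\subsection{The mixing direction}

When the mean time is small we move the state covariance toward the optimal one. For the infinite horizon this direction is known from the convex parameterization of LQR \cite{mohammadi,sun}. We need it for a truncated and possibly unstable loop, with errors of first order in the cost.

\begin{theorem}[Mixing estimate]\label{thm:mixing}
There is a constant $C_2$ such that, for every $F$ and every integer $1\le\ell<K$, the direction $U=(F_*-F)S_*S_K^{-1}$ satisfies $\norm U\le C\norm{F-F_*}$ and
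\[
\delta J_K\le J_*-J_K+C_2\frac{\tau J_K}{\sqrt\ell}+C_2\sqrt{\ell J_K(J_{K+\ell}-J_K)} .
\]
If $F$ is stabilizing, the same choice with $K=\infty$ gives $\delta J_\infty\le J_*-J_\infty$.
\end{theorem}

\begin{proof}
The bound on $U$ follows from $S_K\succeq\Sigma$ and Lemma~\ref{lem:contract}. Put $Z_i=Q_F^{1/2}M^i$ and $W=(M_*-M)S_*$. Then \eqref{eq:grad} becomes
\begin{equation}\label{eq:mix}
\delta J_K=2\tr\bigl((F_*-F)^\top RFS_*\bigr)+2\sum_{i=0}^{K-2}\inner{Z_iW}{Z_{i+1}S_{K-1-i}S_K^{-1}} .
\end{equation}

\textit{Step 1: Bounds on the two factors.}
Since $Z_iW=(Z_iM_*-Z_{i+1})S_*$,
\begin{equation}\label{eq:factor1}
\norm{Z_iW}\le C(\sqrt{c_i}+\sqrt{c_{i+1}}).
\end{equation}
Next,
\[
Z_{i+1}\Sigma_jS_K^{-1}=(Z_{i+1+j}\Sigma^{1/2})(S_K^{-1}M^j\Sigma^{1/2})^\top,
\qquad\sum_{j<K}\norm{S_K^{-1}M^j\Sigma^{1/2}}^2=\tr S_K^{-1}\le C .
\]
So for every $\mathcal I\subset\{0,\dots,K-1\}$, Cauchy--Schwarz gives
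\begin{equation}\label{eq:factor2}
\Bigl\lVert Z_{i+1}\sum_{j\in\mathcal I}\Sigma_jS_K^{-1}\Bigr\rVert\le C\Bigl(\sum_{j\in\mathcal I}c_{i+1+j}\Bigr)^{1/2}.
\end{equation}

\textit{Step 2: The terms with $i\ge\ell$.}
Let $T_i=\sum_{i\le t<K}c_t$. Then $T_\ell\le\tau J_K/\ell$ and $\sum_{i\ge1}T_i=\tau J_K$. Apply \eqref{eq:factor2} with $\mathcal I=\{0,\dots,K-2-i\}$. The terms of \eqref{eq:mix} with $i\ge\ell$ sum to at most
\[
C\sum_{i=\ell}^{K-2}(\sqrt{c_i}+\sqrt{c_{i+1}})\sqrt{T_{i+1}}\le C\sqrt{T_\ell}\sqrt{\tau J_K}\le C\frac{\tau J_K}{\sqrt\ell}.
\]

\textit{Step 3: The terms with $i<\ell$.}
In these terms replace $S_{K-1-i}S_K^{-1}$ by the identity. Apply \eqref{eq:factor2} with $\mathcal I=\{K-1-i,\dots,K-1\}$. The times $i+1+j$ then lie in $[K,K+\ell-1]$, so the total error is at most
\[
C\sum_{i<\ell}(\sqrt{c_i}+\sqrt{c_{i+1}})\sqrt{J_{K+\ell}-J_K}\le C\sqrt{\ell J_K(J_{K+\ell}-J_K)} .
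\]

\textit{Step 4: The main term.}
What remains of \eqref{eq:mix} is
\[
2\tr\bigl((F_*-F)^\top RFS_*\bigr)+2\tr\bigl((M_*-M)^\top P_\ell MS_*\bigr).
\]
A convex quadratic lies above its tangent, so this is at most
\[
\tr\bigl((Q_{F_*}-Q_F)S_*\bigr)+\tr\bigl((M_*^\top P_\ell M_*-M^\top P_\ell M)S_*\bigr).
\]
Now $M_*S_*M_*^\top=S_*-\Sigma$ and $Q_F+M^\top P_\ell M=P_{\ell+1}\succeq P_\ell$. The last display is therefore at most
\[
\tr(Q_{F_*}S_*)-\tr(P_\ell\Sigma)=J_*-J_\ell\le J_*-J_K+\tau J_K/\ell .
\]
Adding Steps 2--4 proves the estimate. For stabilizing $F$ and $K=\infty$, the derivative equals the main term with $\ell=\infty$, and Step~4 bounds it by $J_*-J_\infty$.
\end{proof}

\subsection{Critical points of moderate spectral radius contract}

\begin{theorem}[Gradient bound above the optimal level]\label{thm:gradient}
There is a constant $\kappa_1$ such that, whenever $K\ge\kappa_1\varrho^{\kappa_1}$ and $J_K(F)\ge2J_*$,
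\[
\norm{\nabla\log J_K(F)}\ge\frac1{C(1+\norm F)} .
\]
\end{theorem}

\begin{proof}
If $\tau\ge C_1$, use \eqref{eq:dilgrad}. Otherwise apply Theorem~\ref{thm:mixing} with $\ell=\lceil(8C_1C_2)^2\rceil$. The first error term is at most $J_K/8$.

For $K\ge C$ we have $\ell<K$, and the exponential factor in Proposition~\ref{prop:overshoot} is at most $e$. The second error term is then at most
\[
C_2\Bigl(\frac{2e\,\ell C_1\varrho^{4\ell d}}K\Bigr)^{1/2}J_K .
\]
This is at most $J_K/8$ once $\kappa_1\ge\max\{4\ell d,\,128e\,\ell C_1C_2^2\}$. Since $J_*-J_K\le-J_K/2$, we get $\delta J_K\le-J_K/4$ in a direction of norm at most $C(1+\norm F)$.
\end{proof}

% ============================================================
\section{$K$-Step Truncation: Bias Decay and the Landscape}
\label{sec:landscape}
% ============================================================

\subsection{The contractive region}

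Let $\Omega=\{F:J_K(F)\le2J_*\}$. This set contains $F_*$ and every global minimizer of $J_K$.

\begin{proposition}[Geometric truncation bias]\label{prop:bias}
Let $K\ge C$. Then $J_K$ has exactly one critical point $\hat F$ in $\Omega$, and $\norm{\hat F-F_*}\le Ce^{-K/C}$. For all $F\in\Omega$,
\begin{align}
J_K(F)-J_K(\hat F)&\le C\norm{\nabla J_K(F)}^2,\label{eq:PL}\\
J_\infty(F)-J_*&\le J_K(F)-J_K(\hat F)+Ce^{-K/C}.\label{eq:transfer}
\end{align}
\end{proposition}

\begin{proof}
\textit{Step 1: The truncated and full costs are close.}
The bounds of Lemma~\ref{lem:contract} hold on $\Omega$. They also hold, with other constants, on a ball $\mathcal B$ of radius $1/C$ about $F_*$. Indeed, if $\norm{M_*^t}\le N\theta^t$ for all $t$, expanding the power gives $\norm{(M_*+V)^t}\le N(\theta+N\norm V)^t$.

On $\Omega\cup\mathcal B$, the function $c_t$ and its derivatives of order at most three are therefore bounded by $Ce^{-t/C}$. So these derivatives of $J_\infty$ are bounded by $C$, while $J_\infty-J_K$ and its derivatives of order at most three are bounded by $Ce^{-K/C}$.

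\textit{Step 2: The full cost.}
By \eqref{eq:square}, $J_\infty(F)-J_*\ge\norm{F-F_*}^2/C$ for stabilizing $F$. With the last statement of Theorem~\ref{thm:mixing}, this gives
\begin{equation}\label{eq:errorbound}
\norm{\nabla J_\infty(F)}\ge\norm{F-F_*}/C .
\end{equation}
It also gives $\nabla^2J_\infty(F_*)\succeq I/C$. Using the bound on third derivatives, shrink $\mathcal B$ to a radius still of the form $1/C$ so that $\nabla^2J_\infty\succeq I/C$ on $\mathcal B$.

\textit{Step 3: Transfer to $J_K$.}
For $K\ge C$, Steps 1 and 2 show that $\nabla^2J_K\succeq I/C$ on $\mathcal B$, and that $\norm{\nabla J_K}\ge1/C$ on $\Omega\setminus\mathcal B$. Hence $\Omega$ contains at most one critical point, and the global minimizer $\hat F$ is one. Inequality \eqref{eq:errorbound} at $\hat F$ bounds its distance to $F_*$.

Inequality \eqref{eq:PL} holds on $\mathcal B$ by strong convexity, and on $\Omega\setminus\mathcal B$ because $J_K\le2J_*$ there. Finally, \eqref{eq:transfer} follows from Step~1 and $J_K(\hat F)\le J_K(F_*)\le J_*$.
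\end{proof}

\subsection{All critical points}

\begin{theorem}[Landscape of the rollout cost]\label{thm:landscape}
There is an absolute constant $c$ such that, with $\kappa=\omega^c$, the following holds for every $K\ge\kappa$.
\begin{enumerate}[(a)]
\item $J_K$ has a unique global minimizer $\hat F$. It satisfies
\[
\rho(A+B\hat F)\le1-1/\kappa,\qquad\norm{\hat F-F_*}\le\kappa e^{-K/\kappa}.
\]
\item If $m=1$, then $\hat F$ is the only critical point of $J_K$ in $\R^{1\times d}$.
\item For any $m$, it is the only critical point with $\norm F<e^{K/\kappa}+\kappa$. Every other critical point also satisfies $\rho(A+BF)>(K/\kappa)^{1/\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) and the bound $\norm{\hat F}\le\kappa$ follow from Proposition~\ref{prop:bias} and Lemma~\ref{lem:contract}.

Let $F\ne\hat F$ be a critical point. By Proposition~\ref{prop:bias}, $J_K(F)>2J_*$. Theorem~\ref{thm:gradient} then forces $K<\kappa_1\varrho^{\kappa_1}$. Taking $\kappa\ge e\kappa_1$, we obtain
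\[
\rho(M)=\varrho>(K/\kappa_1)^{1/\kappa_1}\ge e^{1/\kappa_1},
\]
which contains the last claim of (c).

Theorem~\ref{thm:dilation} gives $\tau\le C_1/2<K/4$, so the hypotheses of Proposition~\ref{prop:late}(b) and (c) must fail. If $m=1$, this says $e^{K/\kappa_1}<(C_0K)^{4d}$, which is false for $K\ge\kappa$. This proves (b). In general it says
\[
1+\norm F>\frac{e^{K/(4d\kappa_1)}}{C_0K}.
\]
For a suitable $\kappa$, the right side exceeds $1+\kappa+e^{K/\kappa}$ for all $K\ge\kappa$. This proves (c).
\end{proof}

\begin{corollary}[Any descent method]\label{cor:sublevel}
If $K\ge(2+\norm{F^{(0)}})^{C}$, then $\hat F$ is the only critical point in the compact set $\{F:J_K(F)\le J_K(F^{(0)})\}$. Hence every monotone method started at $F^{(0)}$ whose limit points are critical converges to $\hat F$. If $m=1$, the condition $K\ge\kappa$ suffices.
\end{corollary}

\begin{proof}
By \eqref{eq:basic}, $\varrho\le C(1+\norm{F^{(0)}})^2$ on this set. The hypothesis therefore gives $K\ge\kappa_1\varrho^{\kappa_1}$ there. Apply Theorem~\ref{thm:gradient} and Proposition~\ref{prop:bias}. For $m=1$ use Theorem~\ref{thm:landscape}(b).
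\end{proof}

\begin{remark}[How the feedback loop closes]
The cycle proposed in \cite{etienam} needs a starting point, because truncation is harmless only for a loop that already decays. Here the dilation estimate supplies it, since it holds at every gain. Stationarity bounds the mean time, a bounded mean time makes the mixing direction effective, and this bounds the cost. Bounded cost gives contraction, and only then is geometric decay of the bias used.
\end{remark}

% ============================================================
\section{Training Algorithm}
\label{sec:algorithm}
% ============================================================

For several inputs, Corollary~\ref{cor:sublevel} asks for a very long window. We now show that gradient descent needs one that is only polynomial in $\omega$ and logarithmic in the initial gain.

Algorithm~\ref{alg:train} uses a fixed batch of initial states that spans $\R^d$. Take $\Sigma$ to be their empirical second moment. Since $F_*$ does not depend on $\Sigma$, there is no sampling error. Only the value and gradient of the rollout cost are used; the directions of Section~\ref{sec:stability} appear only in the analysis.

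\begin{algorithm}[ht]
\caption{Fixed-window rollout training}
\label{alg:train}
\begin{algorithmic}[1]
\Require Any gain $F^{(0)}$; window $K$; step $\eta$; initial states spanning $\R^d$.
\For{$k=0,1,2,\dots$}
\State Roll out $K$ steps from each initial state with $u_t=F^{(k)}x_t$.
\State Average the total costs to get $J_K(F^{(k)})$, and backpropagate to get $\nabla J_K(F^{(k)})$.
\State $F^{(k+1)}\gets F^{(k)}-\eta\,\nabla J_K(F^{(k)})/J_K(F^{(k)})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence from an arbitrary gain]\label{thm:gd}
There is an absolute constant $c$ such that, with $\kappa=\omega^c$, the following holds for every $F^{(0)}\in\R^{m\times d}$. Suppose
\[
K\ge\kappa\log(2+\norm{F^{(0)}}),\qquad 0<\eta\le\eta_0:=\bigl(K(2+\norm{F^{(0)}})\bigr)^{-\kappa},
\]
and put $f=\log J_K$. Then $F^{(k)}\to\hat F$, and
\[
f(F^{(k)})-f(\hat F)\le(1-\eta\eta_0)^k\bigl(f(F^{(0)})-f(\hat F)\bigr).
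\]
As soon as the left side is at most $\log2$, the gain $F^{(k)}$ is stabilizing and
\[
J_\infty(F^{(k)})-J_*\le\kappa\bigl(f(F^{(k)})-f(\hat F)\bigr)+\kappa e^{-K/\kappa}.
\]
\end{theorem}

\begin{proof}
Write $a=\log(2+\norm{F^{(0)}})$ and $b(F)=\log(1+\norm F)$. By \eqref{eq:basic}, $f(F^{(0)})\le CKa$ and $f\ge-C$. We may assume $K\ge4C_1$. Then \eqref{eq:dilgrad} provides a constant $C_3$ such that
\begin{equation}\label{eq:steep}
\tau\ge K/4\quad\Longrightarrow\quad(1+\norm F)\norm{\nabla f(F)}\ge K/C_3 .
\end{equation}

\textit{Step 1: Two regions.}
Define
\begin{gather*}
b_1=a+\frac{2C_3}K\max\{f(F^{(0)}),0\},\qquad f_1=10d\bigl(b_1+\log(C_0K)\bigr),\\
\cR_1=\{F:b(F)\le b_1,\ f(F)>f_1\},\qquad\cR_2=\{F:f(F)\le f_1\}.
\end{gather*}
Then $b_1\le Ca$, $0<f_1\le C(a+\log K)$, and $F^{(0)}\in\cR_1\cup\cR_2$.

On $\cR_1$ we have $J_K\ge\Theta(F)^5$. Proposition~\ref{prop:late}(a) gives $\varrho^K\ge\Theta(F)^2$, and part (b) gives $\tau\ge K/4$. So \eqref{eq:steep} applies on $\cR_1$.

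On $\cR_2$, \eqref{eq:basic} shows that $b(F)$ and $K\log\varrho$ are both at most $C(a+\log K)$. For a suitable $\kappa$, the hypothesis $K\ge\kappa a$ then gives $\varrho^{\kappa_1}\le e$ and $K\ge e\kappa_1$. So Theorem~\ref{thm:gradient} applies on $\cR_2\setminus\Omega$.

Both regions lie in a ball $\norm F\le L-1$ with $\log L\le C(a+\log K)$.

\textit{Step 2: Smoothness.}
Let $\norm F\le L$ and $\Lambda=CK(1+L)$. By Lemma~\ref{lem:growth}, $\norm{M^t}\le\Lambda^d\varrho^t$ for $t\le K$. A first or second directional derivative of $J_K$ is a sum of at most $CK^3$ traces. Each contains at most two factors $F$, and at most four powers of $M$ or $M^\top$ with total exponent at most $2K-2$.

Since $\varrho^{2K-2}\le CJ_K$, these derivatives in unit directions are at most $C\Lambda^{4d+3}J_K$. Hence the gradient and Hessian of $f$ are bounded on this ball by some $\beta\le e^{C(a+\log K)}$. Choose $\kappa$ so that $\eta_0\le1/\beta$. A step from a point $F^{(k)}\in\cR_1\cup\cR_2$ then has length at most one, and
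\begin{equation}\label{eq:descent}
f(F^{(k+1)})\le f(F^{(k)})-\frac\eta2\norm{\nabla f(F^{(k)})}^2 .
\end{equation}

\textit{Step 3: The iterates stay in $\cR_1\cup\cR_2$.}
By \eqref{eq:descent}, an iterate in $\cR_2$ is followed by one in $\cR_2$. Suppose $F^{(0)},\dots,F^{(k)}\in\cR_1$ and $F^{(k+1)}\notin\cR_2$. For $j\le k$, \eqref{eq:descent} and \eqref{eq:steep} give
\[
b(F^{(j+1)})-b(F^{(j)})\le\frac{\eta\norm{\nabla f(F^{(j)})}}{1+\norm{F^{(j)}}}
\le\frac{2C_3}K\bigl(f(F^{(j)})-f(F^{(j+1)})\bigr).
\]
Summing, and using $f(F^{(k+1)})>f_1>0$, we obtain $b(F^{(k+1)})\le b_1$. Thus $F^{(k+1)}\in\cR_1$.

\textit{Step 4: The rate.}
At an iterate outside $\Omega$, Step~1 gives $\norm{\nabla f}\ge1/(CL)$, while $f-f(\hat F)\le CKa$. On $\Omega$ we have $1/C\le J_K\le C$, so \eqref{eq:PL} gives $f-f(\hat F)\le C\norm{\nabla f}^2$. For a suitable $\kappa$, every iterate therefore satisfies
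\[
\norm{\nabla f}^2\ge2\eta_0\bigl(f-f(\hat F)\bigr).
\]
With \eqref{eq:descent} this is the stated rate. Since $f$ is coercive and has a unique minimizer, $F^{(k)}\to\hat F$.

If $f(F^{(k)})-f(\hat F)\le\log2$, then $F^{(k)}\in\Omega$. The last claims follow from Lemma~\ref{lem:contract} and \eqref{eq:transfer}.
\end{proof}

\begin{remark}[Logarithmic window]
To reach $J_\infty-J_*\le\varepsilon<1$, it suffices to take
\[
K=\bigl\lceil C\bigl(\log(2+\norm{F^{(0)}})+\log(1/\varepsilon)\bigr)\bigr\rceil,\qquad\eta=\eta_0 .
\]
For a fixed problem and starting point, the number of iterations is then polynomial in $\log(1/\varepsilon)$.
\end{remark}

\begin{corollary}[Learning a Kalman gain]\label{cor:kalman}
Let $x_{t+1}=Ax_t+w_t$ and $y_t=Ox_t+v_t$, with $(A,O)$ detectable. Assume the noises are independent and centered, with covariances $Q\succ0$ and $R\succ0$. Consider the predictor
\[
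\hat x_{t+1}=A\hat x_t+G(y_t-O\hat x_t),\qquad\hat x_0=x_0 .
\]
Theorems~\ref{thm:landscape} and~\ref{thm:gd} apply to the loss $G\mapsto\E\norm{\hat x_K-x_K}^2$, with the steady-state Kalman gain in place of $F_*$. In particular, for a scalar observation and $K\ge\kappa$, this loss has exactly one critical point.
\end{corollary}

\begin{proof}
The error covariance at time $K$ is
\[
\sum_{t<K}(A-GO)^t(Q+GRG^\top)\bigl((A-GO)^t\bigr)^\top .
\]
Its trace is $J_K(-G^\top)$ for the stabilizable pair $(A^\top,O^\top)$ with $\Sigma=I$.
\end{proof}

% ============================================================
\section{Scalar Benchmark: A Polynomial Window Is Necessary}
\label{sec:scalar}
% ============================================================

\begin{proposition}[Persistent destabilizing minima]\label{prop:lower}
Let $s\ge2$, $A=2$, $B=Q=\Sigma=1$ and $R=s^2$. One may take $\omega=1+4s^2$. For every $2\le K\le\sqrt\omega/3$, the cost $J_K$ has a strict local minimum with $A+BF>3/2$, and gradient flow from $F=0$ converges to a destabilizing gain. This minimum is not global if $K>1+\log\omega/\log(9/4)$.
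\end{proposition}

\begin{proof}
The gain $F=-2$ has cost $1+4s^2$ for every window, so $J_*\le\omega$. We have
\[
J_K(F)=(1+s^2F^2)\sum_{t<K}(2+F)^{2t},
\]
and for $F>-2$,
\[
(\log J_K)'(F)=\frac{2s^2F}{1+s^2F^2}+\frac{2\tau(F)}{2+F}.
\]
This derivative is positive at $0$. At $-1/s$ it is at most $-s+\frac43(K-1)$, which is negative because $K\le\sqrt\omega/3\le3s/4$.

So $J_K$ has a local minimum in $(-1/s,0)$. It is strict because $J_K$ is a nonconstant polynomial. Gradient flow from $0$ cannot leave $[-1/s,0]$, and on this interval $M\ge3/2$ and $J_K\ge(9/4)^{K-1}$. Comparison with $J_K(-2)=\omega$ proves the last claim.
\end{proof}

\paragraph{Interpretation.}
For this plant the triple $X=E=0$, $H=2$ gives the direction $U=2+F$, and
\[
\delta\log J_K=2\tau+\frac{2s^2F(2+F)}{1+s^2F^2}.
\]
The last term has absolute value at most $2s+2$, and it is of order $-s$ at $F=-1/s$. There $\tau$ is within a constant of $K$. The trap thus lasts until the window is of the order of the error term in the dilation estimate.

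% ============================================================
\section{Conclusion}
% ============================================================

A single rollout objective of fixed length is enough to train a linear quadratic regulator from an arbitrary gain.

\textbf{Stability (Sections~\ref{sec:growth} and~\ref{sec:stability}).}
Theorem~\ref{thm:dilation} bounds the mean time at every critical point. Theorems~\ref{thm:mixing} and~\ref{thm:gradient} turn this into a bound on the cost, and hence into contraction, when the spectral radius is moderate.

\textbf{Landscape (Section~\ref{sec:landscape}).}
Beyond a polynomial window, the global minimizer is the only critical point for one input. For several inputs it is the only one in an exponentially large ball.

\textbf{Training (Sections~\ref{sec:algorithm} and~\ref{sec:scalar}).}
Gradient descent reaches that minimizer for every stabilizable plant, with a window logarithmic in the initial gain and the accuracy. Polynomial dependence of the window on the problem size cannot be avoided.

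Three questions remain:
(a) whether distant critical points exist for several inputs, and whether $\nu$ can be removed from the threshold;
(b) whether the number of iterations can be made polynomial in $\omega$;
(c) whether the results extend to windows that begin at the detached final state of the preceding window.

\end{document}
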